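\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\card}{\operatorname{card}}

\title{Oracle inequalities with leading constant one\\ and optimal remainder\\ in a semimartingale regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic function is observed in continuous time with a square integrable
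semimartingale noise. Konev and Pergamenshchikov showed that the best of $\nu$
weighted least squares estimates can be imitated up to a factor $1+O(\rho)$ and a
remainder of order $\nu/(\rho n)$. Under the same conditions we obtain the factor
one. Our remainder is always $O(\nu/n)$. It is $O(q\ln^3(e+\mu/q)/n)$, whatever
$\nu$ is, if the weights form $q$ ordered families and have at most $\mu$ non-zero
entries. We also find, up to absolute constants, the smallest remainder compatible
with the factor $1+\rho$, for all $\nu\ge2$, $q$, $\mu$ and $0\le\rho\le1$. One
procedure attains it for all $\rho$ simultaneously.
\end{abstract}

\noindent{\sl Keywords}: Non-parametric regression; Semimartingale noise; Oracle
inequality; Aggregation; Ordered smoothers; Minimax lower bound.

\medskip
\noindent{\sl AMS Subject Classifications}: Primary: 62G08; Secondary: 62G05, 62C20.

\section{Introduction}

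Let the observed process $(y_t)_{0\le t\le n}$, where $n\ge1$ is an integer, obey the equation
\begin{equation}\label{model}
\rd y_t=S(t)\,\rd t+\rd\xi_t .
\end{equation}
The unknown function $S$ has period one and belongs to $\cL_2[0,1]$. The noise is a
square integrable semimartingale whose integrals $I_n(f)=\int_0^nf\,\rd\xi$ are
defined for all non-random $f\in\cL_2[0,n]$ and satisfy
\begin{equation}\label{noise}
\E I_n(f)=0,\qquad \E I_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\rd t .
\end{equation}
Examples are the sum of a Wiener process and a compound Poisson process \cite{KP1},
and the Ornstein--Uhlenbeck process driven by such a sum \cite{KP2}. In general the
noise need not be a martingale and need not have any mixing property.

The risk of an estimate $\wh S$ is $\cR(\wh S,S)=\E_S\|\wh S-S\|^2$, with the norm of
$\cL_2[0,1]$. We are given $\nu$ estimates $(\wh S_\gamma)_{\gamma\in\Gamma}$, each of
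which multiplies the empirical Fourier coefficients by a weight sequence $\gamma$
having at most $\mu$ non-zero entries. The aim is to approach the oracle risk
$$
\cR^*(S)=\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S).
$$

Konev and Pergamenshchikov \cite[Theorem 2.1]{KP1} selected $\gamma$ by a penalized
criterion of Mallows type. Under two moment conditions, recalled in
Section~\ref{sec:Mo}, they proved that for $0<\rho<1/3$ the risk of the selected
estimate is at most
\begin{equation}\label{KP}
\frac{1+3\rho-2\rho^2}{1-3\rho}\,\cR^*(S)
+\frac1{n(1-3\rho)}\Big(\frac{2K\nu+4c_1^*}{\rho}+6\mu\,\E_S|\wh\sigma_n-\sigma|\Big).
\end{equation}
Here $K$ and $c_1^*$ are characteristics of the noise and $\wh\sigma_n$ estimates its
level $\sigma$. The method was later applied to robust risks \cite{KP2}, to L\'evy
noise \cite{BCP,PPP}, and to shrinkage estimates under conditionally Gaussian noise
\cite{PP}. These works keep a leading factor larger than one and a remainder which
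blows up as the factor tends to one. Even with the best $\rho$, the excess over
$\cR^*(S)$ in \eqref{KP} is at least of order $\sqrt{\nu\cR^*(S)/n}$.

Much more is known for independent Gaussian errors. Kneip \cite{Kn} found that the
size of an ordered family plays no role. The leading factor one was reached by
exponential weighting \cite{LB,DS}, and for ordered families this method has a
remainder logarithmic in the oracle risk \cite{CGK}. Using the $Q$-aggregation of
\cite{Ri,DRZ,DRXZ}, Bellec \cite{Be} obtained the optimal remainder $(\ln\nu)/n$ for
affine estimates, also for independent sub-Gaussian errors. Bellec and Yang \cite{BY}
reduced it to $(1+\ln q)/n$ for a union of $q$ ordered families. Peng \cite{Pe} has
recently treated convex and linear aggregation of affine estimates. These results
rely on Stein's identity or on exponential inequalities, neither of which is
available in the model \eqref{model}.

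In this paper we find the optimal form of \eqref{KP} under the conditions of
\cite{KP1}. We prove an inequality with leading factor one, deduce from it an
inequality with factor $1+\rho$ for each $\rho\in[0,1]$, and show that the order of
the remainder cannot be lowered by any estimate. In two extreme cases the optimal
remainder, for fixed noise characteristics, is $1/n$ times
$$
\begin{array}{ll}
\min\{\nu,\sqrt{\nu\mu}\}&\mbox{for arbitrary families, whatever $\rho$ is;}\\[1mm]
\ln(e+\mu)+\ln^3\big(e+\min\{\mu,1/\rho\}\big)&\mbox{for ordered families of unrestricted size.}
\end{array}
$$
In particular, the rates of \cite{Be,BY} are unattainable under these conditions,
even for a noise with a known law and the covariance of a Wiener process.

Our procedure is the $Q$-aggregate of \cite{Be} with an additional penalty, which
compares each weight sequence with a slightly larger one. The deterministic
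inequality \eqref{basic} is that of \cite[Proposition 3.2]{Be} with this penalty
included. The metric and the division of the family into shells are as in \cite{BY}.
Gaussian concentration is replaced by the dyadic argument of Rademacher and Menshov,
and one of the lower bounds uses the Hilbert matrix, as in the classical proof that
their inequality is sharp (see \cite{KS}).

Section~\ref{sec:Mo} describes the procedure and states the results.
Section~\ref{sec:Pr} contains the proofs. Three auxiliary lemmas are proved in the
Appendix.

\section{Model selection}\label{sec:Mo}

The letters $C$ and $c$ denote positive absolute constants, and $a\wedge b=\min\{a,b\}$.
For sequences, products and inequalities are understood coordinatewise,
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the scalar product and the norm of
$\ell_2$, and $\#(x)$ is the number of non-zero entries of $x$.

Let $(\phi_j)_{j\ge1}$ be the trigonometric basis of $\cL_2[0,1]$, extended
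periodically, and let $\theta_j$ be the Fourier coefficients of $S$. Their empirical
versions are
$$
\wh\theta_j=\frac1n\int_0^n\phi_j\,\rd y=\theta_j+\frac{\xi_{j,n}}{\sqrt n},
\qquad \xi_{j,n}=\frac{I_n(\phi_j)}{\sqrt n}.
$$
The conditions of \cite{KP1} are the following.

\medskip
\noindent$\mathbf C_1)$ {\it For some $\sigma>0$ the numbers
$\varsigma_j=\E\xi_{j,n}^2-\sigma$ satisfy}
$$
c_1^*=\sup_{\card A\le n}\ \sum_{j\in A}|\varsigma_j|<\infty .
$$
$\mathbf C_2)$ {\it The variables $\wt\xi_j=\xi_{j,n}^2-\E\xi_{j,n}^2$ satisfy}
$$
c_2^*=\sup_{|x|\le1,\ \#(x)\le n}\E\Big(\sum_jx_j\wt\xi_j\Big)^2<\infty .
$$
Since $\E\xi_{j,n}^2\le\sigma^*$, only the values $\sigma\le\sigma^*$ are of interest,
and we assume this inequality (otherwise enlarge $\sigma^*$). Put
$$
K=\sigma^*+c_2^*/\sigma .
$$
For an arbitrary estimate $\wh\sigma_n$ of $\sigma$ we write
$$
\Upsilon=\min\Big\{|\wh\sigma_n-\sigma|,\ \frac{(\wh\sigma_n-\sigma)^2}{\sigma}\Big\},
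\qquad \Delta=c_1^*+\mu\Upsilon .
$$

A weight sequence $\gamma=(\gamma(j))_{j\ge1}$ with entries in $[0,1]$ defines the estimate
$$
\wh S_\gamma=\sum_j\gamma(j)\wh\theta_j\phi_j .
$$
A \emph{chain} is a totally ordered set of weight sequences. Let $1\le q\le\nu$ and
$1\le\mu\le n$ be integers. A non-empty family $\Gamma$ is \emph{of type
$(\nu,q,\mu)$} if $\card\Gamma\le\nu$, if $0<\#(\gamma)\le\mu$ for all
$\gamma\in\Gamma$, and if $\Gamma$ is partitioned into $q$ chains, some of which may
be empty. Every family admitted in \cite{KP1} is of type $(\nu,\nu,\mu)$.

The procedure has three steps.

\emph{Thinning.} In each chain and for each integer $i\ge1$, keep only the largest of
the sequences with $(i-1)q<|\gamma|^2\le iq$. Denote the remaining family by $\Gamma'$.

\emph{Grouping.} Divide each chain of $\Gamma'$ into groups according to the integer
$i$ for which $(1+2^{-9})^{i}<|\gamma|^2\le(1+2^{-9})^{i+1}$. Let $\gamma^+$ be the
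largest element of the group of $\gamma$, and let $\Gamma^+=\{\gamma^+:\gamma\in\Gamma'\}$.

\emph{Averaging.} With $X_j=\sqrt n\,\wh\theta_j$, define the cost and the penalty
\begin{align*}
J(\gamma)&=\sum_j\big(\gamma^2(j)-2\gamma(j)\big)X_j^2+2\wh\sigma_n\sum_j\gamma(j),\\
P(\gamma)&=\Big(J(\gamma^+)-J(\gamma)+3|(\gamma^+-\gamma)X|^2
-\frac{\wh\sigma_n|\gamma^+|^2}{32}\Big)_+ .
\end{align*}
For a probability vector $\pi$ on $\Gamma'$ put $\gamma_\pi=\sum_\gamma\pi(\gamma)\gamma$.
Let $\wh\pi$ minimize
\begin{equation}\label{crit}
\frac12J(\gamma_\pi)+\sum_{\gamma\in\Gamma'}\pi(\gamma)\Big(\frac12J(\gamma)+P(\gamma)\Big),
\end{equation}
and set
\begin{equation}\label{est}
\wh\gamma=\gamma_{\wh\pi},\qquad \wh S_*=\wh S_{\wh\gamma}.
\end{equation}
The criterion \eqref{crit} equals $n\|\wh S_{\gamma_\pi}\|^2/2$ plus a linear function
of $\pi$. Hence this is a convex quadratic program, and all its solutions give the
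same $\wh S_*$. The procedure does not use $\sigma^*$, $c_1^*$ or $c_2^*$.

To describe the remainder, put for $u\ge0$ and $h\ge1$
$$
h(u)=\ln\Big(e+\frac uq\Big),\qquad
\Phi(h)=\min\Big\{\nu,\ \ qh\ln^2\Big(e+\frac{\nu}{qh}\Big),\ \ qh^3\Big\},
$$
and for $0\le u\le\mu$
\begin{equation}\label{Psi}
\Psi(u)=
\begin{cases}
\min\{\nu,qh(\mu)\}+\Phi(h(u)),& q\le\mu,\\[1mm]
\sqrt{q\mu},& q>\mu .
\end{cases}
\end{equation}
In both cases
\begin{equation}\label{Psi-simple}
\Psi(u)\le C\min\big\{\nu,\ \sqrt{q\mu},\ q\ln^3(e+\mu/q)\big\}.
\end{equation}

\begin{theorem}\label{Th1}
Let \eqref{noise}, $\mathbf C_1)$ and $\mathbf C_2)$ hold, and let $\Gamma$ be of type
$(\nu,q,\mu)$. Then, for all $n\ge1$ and $S\in\cL_2[0,1]$,
\begin{equation}\label{main}
\cR(\wh S_*,S)\le\cR^*(S)
+\frac Cn\Big(K\,\Psi\Big(\mu\wedge\frac{n\cR^*(S)}{\sigma}\Big)+\E_S\Delta\Big).
\end{equation}
\end{theorem}

By \eqref{Psi-simple}, the remainder in \eqref{main} never exceeds an absolute multiple
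of the remainder in \eqref{KP}, whatever $\rho$ is used there. A larger leading factor
allows a further reduction. We use the convention $1/0=\infty$.

\begin{corollary}\label{Co1}
Under the conditions of Theorem~\ref{Th1}, for all $0\le\rho\le1$,
\begin{equation}\label{rho}
\cR(\wh S_*,S)\le(1+\rho)\cR^*(S)
+\frac Cn\Big(K\,\Psi\Big(\mu\wedge\frac{Kq}{\sigma\rho}\Big)+\E_S\Delta\Big).
\end{equation}
\end{corollary}

The next theorem shows that each of these inequalities is optimal.

\begin{theorem}\label{Th2}
Let $\nu\ge2$, $1\le q\le\nu$, $1\le\mu\le n$, $\sigma>0$ and $0\le\rho\le1$. There
exist a family $\Gamma$ of type $(\nu,q,\mu)$ and a continuous, conditionally Gaussian
semimartingale $(\xi_t)_{0\le t\le n}$ satisfying \eqref{noise}, $\mathbf C_1)$ and
$\mathbf C_2)$ with
\begin{equation}\label{class}
\E I_n^2(f)=\sigma\int_0^nf^2(t)\,\rd t,\qquad c_1^*=0,\qquad c_2^*\le5\sigma^2,
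\end{equation}
such that
\begin{equation}\label{lower}
\inf_{\wh S}\ \sup_{S}\ \Big(\cR(\wh S,S)-(1+\rho)\cR^*(S)\Big)
\ge\frac{c\,\sigma}{n}\,\Psi\Big(\mu\wedge\frac q\rho\Big).
\end{equation}
The supremum is over trigonometric polynomials. The infimum is over all estimates,
including those which use the law of the noise.
\end{theorem}

\begin{remark}
The function $\psi(y)=\ln^2(e+y)$ is positive, increasing and concave on
$[0,\infty)$. Consequently
\begin{equation}\label{doubling}
\Phi(h)\le\Phi(ah)\le a^3\Phi(h),\qquad a\ge1 .
\end{equation}
Under \eqref{class} one has $K\le6\sigma$, and $\Delta=0$ for $\wh\sigma_n=\sigma$.
Thus \eqref{rho} and \eqref{lower} agree up to an absolute factor, uniformly in
$\nu,q,\mu,\rho$ and $n$. This is optimality in the worst case over families and
noises. A particular family or a particular noise may admit a smaller remainder. We do
not claim that the dependence on $K/\sigma$ and $\Delta$ is optimal, and we have not
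tried to make the numerical constants small.
\end{remark}

\subsection{Estimation of $\sigma$}

The estimate of $\sigma$ in \cite{KP1} requires $S$ to be differentiable, and its
contribution to the remainder is of order $\mu n^{-3/2}$. We take instead
\begin{equation}\label{sigma}
\wh\sigma_n=\frac1{n^2}\sum_{j=1}^{n^3}\wh\theta_j^{\,2}.
\end{equation}
Since $\Upsilon$ is quadratic near zero, its contribution is $O(1/n)$ for all
$\mu\le n$, and no smoothness is needed.

\begin{proposition}\label{Pr1}
Under \eqref{noise}, $\mathbf C_1)$ and $\mathbf C_2)$, the estimate \eqref{sigma}
satisfies, for every $S\in\cL_2[0,1]$,
$$
\E_S\Delta\le4K+3c_1^*+4\|S\|^2/n .
$$
\end{proposition}

\subsection{Specification of weights}

Let $n\ge3$. The weights of Pinsker type \cite{Pi} used in \cite{KP1} have the form
\begin{equation}\label{pinsker}
\gamma_{\beta,\omega}(j)=\one_{\{j\le\omega/\ln n\}}
+\big(1-(j/\omega)^\beta\big)\one_{\{\omega/\ln n<j\le\omega\}},
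\end{equation}
where $\beta\in\{1,\dots,k^*\}$ and $1<\omega\le n$. They increase with $\omega$, so
any family of them splits into at most $k^*$ chains. Theorem~\ref{Th1},
Proposition~\ref{Pr1} and \eqref{Psi-simple} give the following result.

\begin{theorem}\label{Th3}
Let \eqref{noise}, $\mathbf C_1)$ and $\mathbf C_2)$ hold, and let $\Gamma$ be any
set of $\nu$ sequences \eqref{pinsker}. Then the procedure \eqref{est}, \eqref{sigma}
satisfies, for every $S\in\cL_2[0,1]$,
$$
\cR(\wh S_*,S)\le\cR^*(S)
+\frac Cn\Big(K\min\{\nu,k^*\ln^3n\}+c_1^*+\frac{\|S\|^2}{n}\Big).
$$
\end{theorem}

\begin{remark}
The grid of values of $\omega$ may be arbitrarily fine. Suppose that $K$ and $c_1^*$
are bounded in $n$, as they are for the compound Poisson example
\cite[Theorem 2.2]{KP1}, and that $k^*\le\ln n$. The excess risk is then $1/n$ up to
a power of $\ln n$. If $\cR^*(S)$ is of order $n^{-2k/(2k+1)}$, the bound \eqref{KP}
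gives at best $n^{-1+1/(4k+2)}$.
\end{remark}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th1}}\label{ss:Th1}

In this subsection and in Lemmas~\ref{A1} and \ref{A2} we write $\xi_j$ for
$\xi_{j,n}$. Put $\tau_j=\sqrt n\,\theta_j$, so that $X_j=\tau_j+\xi_j$, and
\begin{gather*}
\cE(\gamma)=|\gamma X-\tau|^2=n\|\wh S_\gamma-S\|^2,\\
r(\gamma)=|(1-\gamma)\tau|^2+\sigma|\gamma|^2,\qquad
d^2(x)=|x\tau|^2+\sigma|x|^2 .
\end{gather*}
By $\mathbf C_1)$, $|\E_S\cE(\gamma)-r(\gamma)|\le c_1^*$ for $\gamma\in\Gamma$. The
definition of $\Upsilon$ gives
\begin{equation}\label{sig}
\wh\sigma_n\ge\sigma/2-2\Upsilon,\qquad|\wh\sigma_n|\le2\sigma+\Upsilon .
\end{equation}

Let $\gamma_0$ minimize $r$ over $\Gamma'$, and put $V=r(\gamma_0)>0$. If
$\gamma\le\gamma'$, then $r(\gamma')\le r(\gamma)+\sigma(|\gamma'|^2-|\gamma|^2)$.
By the thinning rule, therefore,
\begin{equation}\label{V}
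\sigma|\gamma_0|^2\le V\le n\cR^*(S)+c_1^*+\sigma(q\wedge\mu).
\end{equation}

Let $x$ be a non-random sequence with entries in $[-1,1]$ and $\#(x)\le2\mu$. By an
\emph{$x$-fluctuation} we mean a variable
$$
F=\sum_j\big(a_j\tau_j\xi_j+b_j(\xi_j^2-\sigma)+g_j(\wh\sigma_n-\sigma)\big)
$$
with non-random coefficients such that $|a_j|,|b_j|,|g_j|\le6|x_j|$. Its \emph{centred
part} is $\sum_j(a_j\tau_j\xi_j+b_j\wt\xi_j)$. Such variables are bounded in
Lemma~\ref{A1}.

For $\gamma\in\Gamma'$, $x=\gamma-\gamma_0$ and $\kappa\in\{1/4,1/2\}$, define
\begin{equation}\label{W}
W_\kappa(\gamma)=2\sum_jx_j(X_j\xi_j-\wh\sigma_n)-\kappa|xX|^2
=F_\kappa(\gamma)-\kappa d^2(x).
\end{equation}
Here $F_\kappa(\gamma)$ is the $x$-fluctuation with $a=2x-2\kappa x^2$,
$b=2x-\kappa x^2$ and $g=-2x$.

\medskip
\noindent\emph{Step 1. A deterministic inequality.}
The derivative of \eqref{crit} at $\wh\pi$ in the direction of the unit mass at
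$\gamma_0$ is non-negative. This means that
$$
\frac12\Big(J(\gamma_0)-J(\wh\gamma)-|(\wh\gamma-\gamma_0)X|^2\Big)
+\frac12J(\gamma_0)+P(\gamma_0)
\ge\sum_\gamma\wh\pi(\gamma)\Big(\frac12J(\gamma)+P(\gamma)\Big).
$$
Since $J(\gamma)-|\gamma X|^2$ is linear in $\gamma$, we have
$$
\sum_\gamma\wh\pi(\gamma)J(\gamma)
=J(\wh\gamma)+\sum_\gamma\wh\pi(\gamma)|(\gamma-\gamma_0)X|^2-|(\wh\gamma-\gamma_0)X|^2 .
$$
Hence
$$
J(\wh\gamma)-J(\gamma_0)\le P(\gamma_0)
-\sum_\gamma\wh\pi(\gamma)\Big(P(\gamma)+\frac12|(\gamma-\gamma_0)X|^2\Big).
$$
The function
\begin{equation}\label{affine}
\cE(\gamma)-J(\gamma)=|\tau|^2+2\sum_j\gamma(j)(X_j\xi_j-\wh\sigma_n)
\end{equation}
is affine. Adding its increment between $\gamma_0$ and $\wh\gamma$, we obtain
\begin{equation}\label{basic}
\cE(\wh\gamma)\le\cE(\gamma_0)+P(\gamma_0)+\Xi,\qquad
\Xi=\max_{\gamma\in\Gamma'}\big(W_{1/2}(\gamma)-P(\gamma)\big).
\end{equation}

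\medskip
\noindent\emph{Step 2. The penalty of $\gamma_0$.}
Put $\delta=\gamma_0^+-\gamma_0\ge0$ and
$$
v=\sigma(|\gamma_0^+|^2-|\gamma_0|^2)\le2^{-9}\sigma|\gamma_0^+|^2 .
$$
By the choice of $\gamma_0$ and the inequality
$(1-\gamma_0)^2-(1-\gamma_0^+)^2\ge\delta^2$,
$$
0\le r(\gamma_0^+)-r(\gamma_0)\le v-|\delta\tau|^2 .
$$
Also $\sigma|\delta|^2\le v$, so that $d^2(\delta)\le2v$. Now
$$
J(\gamma_0^+)-J(\gamma_0)+3|\delta X|^2
=F+r(\gamma_0^+)-r(\gamma_0)+3d^2(\delta)
\le F-\frac{d^2(\delta)}8+8v,
$$
where $F$ is the $\delta$-fluctuation with
$b=\delta(\gamma_0^++\gamma_0-2)+3\delta^2$, $a=2b$ and $g=2\delta$. By \eqref{sig},
$$
\frac{\wh\sigma_n|\gamma_0^+|^2}{32}\ge\frac{\sigma|\gamma_0^+|^2}{64}-\Delta\ge8v-\Delta .
$$
Thus $P(\gamma_0)\le(F-d^2(\delta)/8)_++\Delta$, and Lemma~\ref{A1} yields
\begin{equation}\label{P0}
\E_SP(\gamma_0)\le C(K+\E_S\Delta).
\end{equation}

\medskip
\noindent\emph{Step 3. Three bounds for $\Xi$.}
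Let $M(\gamma)$ be the centred part of $F_{1/2}(\gamma)$, and let
\begin{equation}\label{Z}
Z=\max_{\gamma\in\Gamma'}\Big(M(\gamma)-\frac14d^2(\gamma-\gamma_0)\Big)\ge0 .
\end{equation}
Since $P\ge0$, \eqref{W} and Lemma~\ref{A1} give the first bound,
\begin{equation}\label{B1}
\Xi\le Z+C\Delta .
\end{equation}

For the second bound, let $A_1,\dots,A_q$ be the supports of the largest elements of
the chains (empty for an empty chain), and let $Y=\max_k|\sum_{j\in A_k}\wt\xi_j|$.
By $\mathbf C_2)$, $\E Y^2\le c_2^*q\mu$. The support of $x=\gamma-\gamma_0$ is
covered by two of the sets $A_k$, and $2x_jX_j\xi_j-x_j^2X_j^2/2\le2\xi_j^2$.
Together with \eqref{sig} this gives
\begin{equation}\label{B2}
\Xi\le4(\sigma\mu+c_1^*+Y)+4\mu|\wh\sigma_n|\le12\sigma\mu+4Y+4\Delta .
\end{equation}

The third bound uses the penalty. For $\gamma\in\Gamma'$ write $x=\gamma-\gamma_0$,
$x^+=\gamma^+-\gamma_0$, $\delta=\gamma^+-\gamma$ and $e_0=\gamma_0X-\tau$. By
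\eqref{affine},
$$
W_{1/2}(\gamma)=T(\gamma)-J(\gamma)+J(\gamma_0),\qquad
T(\gamma)=2\langle xX,e_0\rangle+\frac12|xX|^2 .
$$
Moreover,
\begin{align*}
T(\gamma)-T(\gamma^+)
&=-2\langle\delta X,e_0\rangle-\langle\delta X,x^+X\rangle+\frac12|\delta X|^2\\
&\le\cE(\gamma_0)+\frac14|x^+X|^2+\frac52|\delta X|^2 .
\end{align*}
The definition of $P$ now implies
$$
W_{1/2}(\gamma)-P(\gamma)\le W_{1/4}(\gamma^+)+\cE(\gamma_0)+\frac{\wh\sigma_n|\gamma^+|^2}{32}.
$$
By \eqref{sig} and \eqref{V}, the last term is at most
$\sigma|\gamma^+|^2/16+\Delta\le d^2(x^+)/8+V/8+\Delta$. Next,
$\cE(\gamma_0)\le V+c_1^*+M_*$, where
$$
M_*=\sum_j\gamma_0^2(j)\wt\xi_j-2\sum_j\gamma_0(j)(1-\gamma_0(j))\tau_j\xi_j
$$
satisfies $\E M_*^2\le2c_2^*|\gamma_0|^2+8\sigma^*|(1-\gamma_0)\tau|^2\le8KV$.
Since $M_*\le V+M_*^2/(4V)$, we arrive at
\begin{equation}\label{B3}
\Xi\le3V+Y_1,
\end{equation}
with
$$
Y_1=\max_{\gamma\in\Gamma^+}\Big(F_{1/4}(\gamma)-\frac{d^2(\gamma-\gamma_0)}8\Big)_+
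+\frac{M_*^2}{4V}+2\Delta .
$$
A chain of $\Gamma'$ has at most one element with $|\gamma|^2\le q$, and its other
elements have $q<|\gamma|^2\le\mu$. Hence it consists of at most $Ch(\mu)$ groups.
By Lemma~\ref{A1},
\begin{equation}\label{Y1}
\E_SY_1\le C\big(K\min\{\nu,qh(\mu)\}+\E_S\Delta\big).
\end{equation}

\medskip
\noindent\emph{Step 4. Conclusion.}
Put $u=\mu\wedge(n\cR^*(S)/\sigma)$ and $\bar u=u+q$. We have
$\E_S\cE(\gamma_0)\le V+c_1^*$, $\sigma\le K$ and $1\le q\wedge\mu\le\Psi(u)$. In view
of \eqref{V}, \eqref{basic} and \eqref{P0}, it remains to show that
\begin{equation}\label{goal}
\E_S\Xi\le C\big(K\Psi(u)+\E_S\Delta\big).
\end{equation}
If $q>\mu$, this follows from \eqref{B2}, because $c_2^*\le K\sigma\le K^2$ and so
$\E Y\le K\sqrt{q\mu}$. Let $q\le\mu$.

If $u=\mu$, then $|\gamma_0|^2\le\bar u$. Since $4Y\le\sigma\mu+4Y^2/(\sigma\mu)$, the
bounds \eqref{B1} and \eqref{B2} give
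$$
\Xi\le13\min\{Z,\sigma\bar u\}+\frac{4Y^2}{\sigma\mu}+C\Delta .
$$
Here $\E Y^2/(\sigma\mu)\le Kq$, and \eqref{goal} follows from Lemma~\ref{A2}.

If $u<\mu$, then $V\le\sigma\bar u+c_1^*$ by \eqref{V}. When $c_1^*>\sigma\bar u$,
the bounds \eqref{B3} and \eqref{Y1} already give \eqref{goal}. Otherwise
$V\le2\sigma\bar u$, hence $|\gamma_0|^2\le2\bar u$, and \eqref{B1}, \eqref{B3} give
$$
\Xi\le6\min\{Z,\sigma\bar u\}+Y_1+C\Delta .
$$
Lemma~\ref{A2} and \eqref{Y1} complete the proof. \qed

\subsection{Proof of Corollary~\ref{Co1}}

The function $\Psi$ is non-decreasing, so only the case $q\le\mu$, $\rho>0$ needs an
argument. Let $u=\mu\wedge(n\cR^*(S)/\sigma)$ and $b=K/(\sigma\rho)\ge1$. With $C$
from \eqref{main}, choose an absolute constant $C_1\ge1$ such that
$Cqh^3(z)\le C_1\sqrt{qz}$ for all $z\ge q$. If $u\ge(C_1b)^2q$, then
$$
CK\Phi(h(u))\le C_1K\sqrt{qu}\le Ku/b\le\rho\,n\cR^*(S).
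$$
Otherwise $h(u)\le\min\{h(\mu),\ln(e+C_1^2b^2)\}\le C_2h(\mu\wedge qb)$ with an
absolute $C_2\ge1$, and \eqref{doubling} gives
$\Phi(h(u))\le C_2^3\,\Phi(h(\mu\wedge qb))$. In both cases \eqref{main} implies
\eqref{rho}. \qed

\subsection{Proof of Theorem~\ref{Th2}}

We apply Lemma~\ref{A3} to two random pairs $(v,\gamma)$. The first pair treats the
case $q>\mu$ and the first summand in \eqref{Psi}. The second pair treats the other
summand. The better of the two constructions then proves the theorem.

\medskip
\noindent\emph{First construction.} Put
\begin{gather*}
m=q\wedge\mu,\qquad B=16\sqrt{q/m},\qquad q'=q\wedge(\nu-1)\ge q/2,\\
L=\min\big\{\lfloor(\nu-1)/q'\rfloor,\ \lfloor\log_2(1+\mu/m)\rfloor\big\}\ge1 .
\end{gather*}
Take disjoint sets of indices $A_{a,l}$, $1\le a\le q'$, $1\le l\le L$, of sizes
$m_l=2^{l-1}m$. With probability $1/(B^2m_l)$ let
$$
v=B\,\one_{A_{a,l}},\qquad\gamma=\one_{A_{a,1}\cup\dots\cup A_{a,l}} .
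$$
These probabilities add up to at most $2q'/(B^2m)<1$. With the remaining probability
let $v=0$ and $\gamma=\varepsilon\one_{\{j_0\}}$, where $j_0\in A_{1,1}$ and
$0<\varepsilon<1$. The $q'L+1\le\nu$ values of $\gamma$ form $q'$ chains, and
$\#(\gamma)\le(2^L-1)m\le\mu$. So they form a family of type $(\nu,q,\mu)$.

We have $\E v_j\le1/B<1$, and for every $z$
$$
\E\langle z,v\rangle^2=\sum_{a,l}\frac1{m_l}\Big(\sum_{j\in A_{a,l}}z_j\Big)^2\le|z|^2 .
$$
Hence Lemma~\ref{A3} applies. On the event labelled $(a,l)$ one has $(1-\gamma)v=0$
and $(1+\rho)|\gamma|^2\le4m_l\le Bm_l/4$. Therefore the quantity $G_\rho$ of that
lemma satisfies
$$
G_\rho\ge\frac{q'L}{4B}-2\varepsilon^2\ge\frac{q'L}{8B}
$$
for small $\varepsilon$. The right-hand side is at least $c\sqrt{q\mu}$ if $q>\mu$,
and at least $c\min\{\nu,qh(\mu)\}$ if $q\le\mu$.

\medskip
\noindent\emph{Second construction.} Let $q\le\mu$, and put
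$$
u=\mu\wedge(q/\rho),\qquad R=u/q\ge1,\qquad h=h(u),\qquad s=\nu/q .
$$
If $s\wedge h\le20$, then $\Phi(h)\le Cq$ and the first construction suffices. Assume
that $s\wedge h>20$, and set
$$
L=\Big\lfloor\frac{s\wedge h}8\Big\rfloor,\qquad
N=\Big\lfloor\frac s{2L}\wedge R^{1/8}\Big\rfloor\ge1,\qquad
\Lambda=\ln(2N+1).
$$
Let $Q$ be the power of two with $4^LNq\le Q<2\cdot4^LNq$, and let $D=LNQ$. Then
\begin{equation}\label{sizes}
qLN+1\le\nu,\qquad
D\le8^LN^2q\le(e+R)^{0.26}R^{1/4}q\le\frac u{2592},
\end{equation}
where the last inequality holds because $R>e^{20}-e$. Furthermore,
$L\ge(s\wedge h)/16$, $s/(2L)\ge4\max\{1,s/h\}\ge e+s/h$ and $\ln R^{1/8}\ge h/9$.
Hence
\begin{equation}\label{rate}
qL\Lambda^2\ge c\,q\,(s\wedge h)\min\{\ln^2(e+s/h),\,h^2\}\ge c\,\Phi(h).
\end{equation}

A Sylvester--Hadamard matrix provides vectors $\chi_1,\dots,\chi_q\in\{-1,1\}^Q$
which are orthogonal to each other and to the vector $\one$ of ones. We also use the
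numbers
$$
\alpha_{k,i}=\frac1{2(k-i)+1}
=\frac{\mathrm i}4\int_0^{2\pi}e^{-\mathrm i(k-i+1/2)t}\,\rd t,\qquad1\le k,i\le N,
$$
where $\mathrm i$ is the imaginary unit. By the Cauchy--Schwarz inequality and
Parseval's identity, the matrix $(\alpha_{k,i})$ has operator norm at most $\pi/2$.
Also $|\alpha_{k,i}|\le1$, and concavity of the logarithm gives
\begin{equation}\label{hilbert}
\frac1N\sum_{k=1}^N\sum_{i\le k}\alpha_{k,i}\ge\frac1{2N}\sum_{k=1}^N\ln(2k+1)\ge\frac\Lambda4 .
\end{equation}

Split $\{1,\dots,D\}$ into blocks $(l,i)$ of length $Q$, where $1\le l\le L$ and
$1\le i\le N$, and order the blocks lexicographically. Put
$$
b_l=2^{l-L-1},\qquad\varepsilon_l=\frac{b_l\Lambda}{60N},\qquad p_l=\frac{Nq}{3Qb_l^2}.
$$
The choice of $Q$ gives $\sum_lp_l\le4/9$. For $a\le q$, $l\le L$ and $k\le N$ define
two vectors in $\mathbb R^D$:
\begin{itemize}
\item $x^{a,l,k}$ equals $\varepsilon_{l'}(\one+\chi_a)$ on each block
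$(l',i)\le(l,k)$, and vanishes elsewhere;
\item $\zeta^{a,l,k}$ equals $b_l\alpha_{k,i}\chi_a$ on the block $(l,i)$ for
$1\le i\le N$, and vanishes elsewhere.
\end{itemize}
Let the random pair $(\zeta,x)$ take each of the values
$(\zeta^{a,l,k},x^{a,l,k})$ and $(-\zeta^{a,l,k},0)$ with probability $p_l/(2qN)$,
and the value $(0,0)$ with the remaining probability. Set
$$
v_j=1+\zeta_j,\qquad\gamma(j)=\frac12+x_j,\qquad1\le j\le D,
$$
and $\gamma(j)=0$ for $j>D$. We have $0\le x_j\le1/2$, and for fixed $a$ the vectors
$x^{a,l,k}$ increase with $(l,k)$. By \eqref{sizes}, the values of $\gamma$ form a
family of type $(\nu,q,\mu)$.

Next, $\E\zeta=0$ and $|\zeta_j|\le1/2$. For $z\in\mathbb R^D$ with blocks $z_{l,i}$,
$$
\E\langle z,\zeta\rangle^2
=\frac1{3Q}\sum_{l,a,k}\Big(\sum_i\alpha_{k,i}\langle z_{l,i},\chi_a\rangle\Big)^2
\le\frac{\pi^2}{12Q}\sum_{l,i,a}\langle z_{l,i},\chi_a\rangle^2\le|z|^2 .
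$$
So Lemma~\ref{A3} applies again. Expanding the squares, we find
$$
\E\sum_{j\le D}\big((1-\gamma(j))^2v_j+\gamma^2(j)\big)=\frac D2-G_0,
$$
where
$$
G_0=\E\langle x,\zeta\rangle-\E\sum_jx_j^2(2+\zeta_j)
\ge\E\langle x,\zeta\rangle-\frac52\,\E|x|^2 .
$$
Observe that
$$
\langle x^{a,l,k},\zeta^{a,l,k}\rangle=\varepsilon_lb_lQ\sum_{i\le k}\alpha_{k,i},
\qquad
|x^{a,l,k}|^2\le2QN\sum_{l'\le l}\varepsilon_{l'}^2\le\frac83QN\varepsilon_l^2 .
$$
By \eqref{hilbert}, therefore,
$$
G_0\ge\sum_{l=1}^Lp_lQ\Big(\frac{\varepsilon_lb_l\Lambda}8-\frac{10}3N\varepsilon_l^2\Big)
=\frac{qL\Lambda^2}3\Big(\frac1{480}-\frac1{1080}\Big)=\frac{qL\Lambda^2}{2592}.
$$
Finally, $\rho D\le q/2592\le G_0$ by \eqref{sizes}. Thus
$G_\rho=(1+\rho)G_0-\rho D/2\ge G_0/2$, which is at least $c\,\Phi(h)$ by
\eqref{rate}. \qed

\subsection{Proof of Proposition~\ref{Pr1}}

Write $\wh\sigma_n-\sigma=U_1+U_2$, where, with all sums over $j\le n^3$,
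$$
U_1=\frac1{n^2}\sum\theta_j^2+\frac2{n^{5/2}}\sum\theta_j\xi_{j,n}
+\frac1{n^3}\sum\varsigma_j,
\qquad U_2=\frac1{n^3}\sum\wt\xi_j .
$$
Split the indices into $n^2$ sets of size $n$. Then \eqref{noise}, $\mathbf C_1)$,
$\mathbf C_2)$ and Minkowski's inequality give
$$
\E|U_1|\le\frac{2\|S\|^2}{n^2}+\frac{\sigma^*}{n^3}+\frac{c_1^*}n,
\qquad\E U_2^2\le\frac{c_2^*}n .
$$
Considering which of $|U_1|$ and $|U_2|$ is larger, we see that
$\Upsilon\le2|U_1|+4U_2^2/\sigma$. The assertion follows because $\mu\le n$. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

The first two lemmas use the notation of Section~\ref{ss:Th1}.

\subsection{Properties of the fluctuations}

\begin{lemma}\label{A1}
An $x$-fluctuation $F$ with centred part $M$ satisfies
\begin{equation}\label{fl}
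\E M^2\le144Kd^2(x),\qquad F\le M+\frac{d^2(x)}{16}+288\Delta .
\end{equation}
If $F_i$ is an $x^i$-fluctuation for $1\le i\le k$, then
$$
\E_S\max_{i\le k}\Big(F_i-\frac{d^2(x^i)}8\Big)_+\le C(Kk+\E_S\Delta).
$$
\end{lemma}

\begin{proof}
The functions $\phi_j/\sqrt n$ are orthonormal in $\cL_2[0,n]$, so \eqref{noise}
gives $\E(\sum_ja_j\tau_j\xi_j)^2\le\sigma^*|a\tau|^2$. The support of $x$ splits into
two sets of size at most $n$. Hence $\E(\sum_jb_j\wt\xi_j)^2\le2c_2^*|b|^2$, and the
first inequality follows. For the same reason,
$$
F-M\le12c_1^*+6|\wh\sigma_n-\sigma|\sum_j|x_j| .
$$
Since $6|z||x_j|-\sigma x_j^2/16\le\min\{6|z|,144z^2/\sigma\}$ for real $z$, and
$\#(x)\le2\mu$, we get the second inequality. It implies, for $x\ne0$,
$$
\Big(F-\frac{d^2(x)}8\Big)_+\le\frac{4M^2}{d^2(x)}+288\Delta ,
$$
and $F=0$ for $x=0$. To obtain the last assertion, bound the maximum of the $k$ ratios
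by their sum.
\end{proof}

\subsection{A maximal inequality for chains}

\begin{lemma}\label{A2}
Let $u\ge0$, $\bar u=u+q$ and $|\gamma_0|^2\le2\bar u$. Then the variable \eqref{Z}
satisfies
$$
\E\min\{Z,\sigma\bar u\}\le CK\,\Phi(h(u)).
$$
\end{lemma}

\begin{proof}
First, $Z\le\sum_{\gamma\ne\gamma_0}M^2(\gamma)/d^2(\gamma-\gamma_0)$, so
$\E Z\le144K\nu$ by \eqref{fl}. It remains to obtain the other two terms in the
definition of $\Phi$.

The functions $2x-x^2$ and $2x-x^2/2$ have Lipschitz constants at most $4$ on
$[-1,1]$. Hence $M(\gamma)-M(\gamma')$ is the centred part of a
$(\gamma-\gamma')$-fluctuation, and
$$
\E\big(M(\gamma)-M(\gamma')\big)^2\le144Kd^2(\gamma-\gamma').
$$
Take $k\ge1$ elements of one chain, all with $d(\gamma-\gamma_0)\le\varrho$. Repeating
the largest one, list them as $\gamma^0\le\dots\le\gamma^{2^p}$, where
$p=\lceil\log_2k\rceil$. Every $M(\gamma^i)$ is the sum of $M(\gamma^0)$ and of
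increments of $M$ over dyadic intervals of indices, with at most one interval of each
of the $p+1$ possible lengths. For non-negative sequences
$d^2(x)+d^2(x')\le d^2(x+x')$. So the second moments of the increments over all dyadic
intervals of a given length add up to at most
$144Kd^2(\gamma^{2^p}-\gamma^0)\le576K\varrho^2$. By the Cauchy--Schwarz inequality,
$$
\E\max_iM^2(\gamma^i)\le576(p+2)^2K\varrho^2\le CK\varrho^2\psi(k),
\qquad\psi(y)=\ln^2(e+y).
$$
Sum over the chains and use the concavity of $\psi$. For every set $G\subset\Gamma'$
on which $d(\gamma-\gamma_0)\le\varrho$, this gives
\begin{equation}\label{RM}
\E\max_{\gamma\in G}M^2(\gamma)\le CKq\varrho^2\,\psi\Big(\frac{\card G}q\Big).
\end{equation}

Put $\varrho_i^2=2^i\sigma q$, and divide $\Gamma'$ into the shells
$$
G_0=\{d(\gamma-\gamma_0)\le\varrho_0\},\qquad
G_i=\{\varrho_{i-1}<d(\gamma-\gamma_0)\le\varrho_i\},\quad i\ge1 .
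$$
Let $k_i=\card G_i$, and let $M_i$ be the maximum of $|M|$ over $G_i$, equal to zero
if $G_i$ is empty. Choose the integer $I\ge0$ with $\bar u\le2^Iq<2\bar u$. On $G_i$,
$i\ge1$, the expression maximized in \eqref{Z} is at most $M_i-\varrho_i^2/8$. Hence
$$
\min\{Z,\sigma\bar u\}\le M_0+\sum_{i=1}^I\frac{2M_i^2}{\varrho_i^2}
+\sigma\bar u\sum_{i>I}\one_{\{M_i>\varrho_i^2/8\}} .
$$
Put $\lambda_i=\min\{1,2^{I-i}\}$. From \eqref{RM}, Chebyshev's inequality and the
bounds $\sigma\le K$, $\psi\ge1$, we obtain
$$
\E\min\{Z,\sigma\bar u\}\le CKq\sum_{i\ge0}\lambda_i\,\psi(k_i/q)
\le CKq\sum_{i\ge0}\sqrt{\lambda_i}\,\psi(\lambda_ik_i/q).
$$
The last step uses
$\psi(y)\le(1-\ln\lambda)^2\psi(\lambda y)\le C\lambda^{-1/2}\psi(\lambda y)$ for
$0<\lambda\le1$.

For $i\ge I$, every element of $G_0\cup\dots\cup G_i$ satisfies
$$
|\gamma|^2\le2|\gamma_0|^2+2\varrho_i^2/\sigma\le8\bar u/\lambda_i .
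$$
By the thinning rule, $k_0+\dots+k_i\le9\bar u/\lambda_i$. Consequently
$$
\sum_{i\ge0}\lambda_i^{3/2}k_i\le\min\{\nu,31\bar u\}.
$$
The number $H=\sum_i\sqrt{\lambda_i}=I+2+\sqrt2$ lies between $h=h(u)$ and $6h$.
Jensen's inequality now gives
$$
\sum_{i\ge0}\sqrt{\lambda_i}\,\psi(\lambda_ik_i/q)
\le H\psi\Big(\frac{\min\{\nu,31\bar u\}}{qH}\Big)
\le Ch\min\Big\{\psi\Big(\frac\nu{qh}\Big),\,h^2\Big\},
$$
which proves the lemma.
\end{proof}

\subsection{A Bayesian lower bound}

In the next lemma the prior for the signal is the law of a component of the noise.
The Bayes risk is then bounded by a classical symmetry argument.

\begin{lemma}\label{A3}
Let $\Gamma$ be a finite family of weight sequences supported in $\{1,\dots,D\}$. Let
$(v,\gamma)$ be a random element of $[0,\infty)^D\times\Gamma$ with finitely many
values. Put $\zeta=v-\E v$, and assume that
$$
\E v_j\le1,\qquad\zeta_j>-1,\qquad\E\langle z,\zeta\rangle^2\le|z|^2
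$$
for all $j\le D$ and $z\in\mathbb R^D$. Then there is a continuous, conditionally
Gaussian semimartingale noise satisfying \eqref{noise} and \eqref{class} such that,
for every estimate $\wh S$ and every $\rho\ge0$,
$$
\sup_{S\in\operatorname{span}(\phi_1,\dots,\phi_D)}
\Big(\cR(\wh S,S)-(1+\rho)\cR^*(S)\Big)\ge\frac\sigma n\,G_\rho,
$$
where
$$
G_\rho=\E\sum_{j\le D}\Big(\frac{v_j}2-(1+\rho)\big((1-\gamma(j))^2v_j+\gamma^2(j)\big)\Big).
$$
\end{lemma}

\begin{proof}
Let $w$ be a standard Wiener process on $[0,n]$. Put
$$
\eta_j=\frac1{\sqrt n}\int_0^n\phi_j\,\rd w,\qquad
E_j(t)=\frac1{\sqrt n}\int_0^t\phi_j(s)\,\rd s,\qquad
w^\perp=w-\sum_{j\le D}\eta_jE_j .
$$
The $\eta_j$ are independent standard normal variables, and $w^\perp$ is independent
of $\eta_1,\dots,\eta_D$. Take a copy $\zeta'$ of $\zeta$ independent of $w$, and define
$$
\xi=\sqrt\sigma\Big(w^\perp+\sum_{j\le D}\eta'_jE_j\Big),\qquad
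\eta'_j=\sqrt{1+\zeta'_j}\ \eta_j .
$$
This process is Gaussian given $\zeta'$. The vector $\eta'$ has a positive density on
$\mathbb R^D$, so the law of $\xi$ is equivalent to that of $\sqrt\sigma\,w$. By
Girsanov's theorem, $\xi$ is a continuous semimartingale in its own filtration.

The vector $\eta'$ is centred and has identity covariance. Hence $\xi$ has the same
mean and covariance as $\sqrt\sigma\,w$. This gives $\E I_n(f)=0$ and
$\E I_n^2(f)=\sigma\int_0^nf^2(t)\,\rd t$ for step functions. These identities extend
to $\cL_2[0,n]$, because an equivalent change of measure preserves stochastic
integrals and convergence in probability. In particular, $c_1^*=0$. Put $\zeta'_j=0$
for $j>D$. Given $\zeta'$, the variables $\xi_{j,n}$ are independent, centred and
normal, with variances $\sigma(1+\zeta'_j)$. Therefore
$$
\E\Big(\sum_jz_j\wt\xi_j\Big)^2
=\sigma^2\Big(\E\langle z,\zeta'\rangle^2+2\sum_jz_j^2\,\E(1+\zeta'_j)^2\Big)
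\le5\sigma^2|z|^2 ,
$$
and \eqref{class} is proved.

Independently of the noise, draw $(v,\gamma)$, and then a vector $U$ whose coordinates
are conditionally independent with laws $\mathcal N(0,v_j)$. Take
$S=\sqrt{\sigma/n}\sum_{j\le D}U_j\phi_j$. The observed path is a function of
$U+\eta'$ and $w^\perp$. The vector $\eta'$ has the law of $U'+U''$, where $U'$ is a
copy of $U$, the coordinates of $U''$ are independent with laws
$\mathcal N(0,1-\E v_j)$, and $U,U',U'',w^\perp$ are independent. Revealing $U''$ to
the statistician cannot increase the Bayes risk. By symmetry,
$$
\E(U\mid U+U',U'',w^\perp)=\frac{U+U'}2 .
$$
Hence the prior mean of $\cR(\wh S,S)$ is at least
$$
\frac\sigma{4n}\,\E|U-U'|^2=\frac\sigma{2n}\sum_{j\le D}\E v_j .
$$
On the other hand, for every value of $(U,\gamma)$,
$$
\cR^*(S)\le\frac\sigma n\sum_{j\le D}\big((1-\gamma(j))^2U_j^2+\gamma^2(j)\big),
$$
and $\E(U_j^2\mid v,\gamma)=v_j$. The supremum over $S$ is not smaller than the prior
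mean, and the lemma follows.
\end{proof}

\end{document}
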